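# Black-box acceleration of two-level MGProx gains at most a factor of two in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MGProx method of Ang, De Sterck and Vavasis minimizes a smooth strongly convex function plus a separable nonsmooth term by alternating proximal gradient steps with coarse corrections. We ask how much an outer method, such as Nesterov extrapolation, Anderson mixing or subspace search, can speed up its two-level cycle. With condition number $\kappa$ and $m$ smoothing steps, plain repetition reduces the objective gap by a factor $\varepsilon$ within $N\approx\kappa\ln(1/\varepsilon)/(2m)$ cycles. We construct problems and transfer matrices, of dimension proportional to the number of cycles, on which every method that forms affine combinations of the starting point and the cycle's outputs needs at least $N/2$ cycles. This remains true if each coarse correction is an exact subspace minimization. For the original cycle, the worst-case bound extends to all deterministic algorithms that see only cycle displacements and objective values. Without the coarse correction, $O(\sqrt\kappa\ln(1/\varepsilon))$ calls suffice. As a consequence, the $O(1/k^2)$ bound stated for FastMGProx is false.

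## 1. Introduction

This paper concerns the limits of two-level methods for the problem

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+g(x). \tag{1.1}$$

**(Assumption)** The function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $g(x)=\sum_i g_i(x_i)$, where each $g_i:\mathbb R\to\mathbb R$ is convex and differentiable except possibly at $0$. We scale so that $L=1$ and assume $\kappa:=1/\mu>1$. The minimizer is $x^*$, and $F^*=F(x^*)$.

**A cycle as a building block.** A symmetric linear multigrid cycle is often placed inside conjugate gradients, which replaces the condition number in the iteration bound by its square root. In the nonlinear analogue, an outer method calls the cycle and recombines the outputs. Ang, De Sterck and Vavasis [1] follow this pattern. They prove the rate $(1-1/\kappa)^k$ for their cycle, MGProx, and conjecture that it can be improved. They then insert the cycle into Nesterov's scheme and state an $O(1/k^2)$ bound for the resulting method, FastMGProx.

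**This work: a better step can be a worse oracle.** The cycle lowers $F$ at least as much as a proximal gradient step, and that step can be accelerated. We show that the cycle nevertheless admits no square-root speedup in general. Its coarse correction can make progress in one new coordinate while exactly undoing the smoother in all later ones. The outputs then contain too little information for an outer method to use.

### 1.1. The MGProx cycle and notation

Norms are Euclidean unless marked, vector inequalities are componentwise, and $t_+=\max\{t,0\}$. Let $T(x)=\operatorname{prox}_g(x-\nabla f(x))$.

Let $\bar P\in\mathbb R^{n\times n_1}$ be a prolongation matrix of full column rank, and let $F_1=F\circ\bar P$ be the coarse function. The *adaptive prolongation* $P=P(y)$ is obtained from $\bar P$ by zeroing each row $i$ for which $g_i$ is not differentiable at $y_i$. The *adaptive restriction* is $R=P^\top$. An *instance* is a triple $(F,\bar P,x^0)$.

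> **Algorithm 1.1.** The two-level cycle $x\mapsto M(x)$ of [1], with $\nu_1\ge1$ and $\nu_2\ge0$.
>
> (i) $y=T^{\nu_1}(x)$.
>
> (ii) $y_1=Ry$.
>
> (iii) $\tau\in\partial F_1(y_1)-R\,\partial F(y)$.
>
> (iv) $x_1=\operatorname{argmin}\{F_1(\cdot)-\langle\tau,\cdot\rangle\}$.
>
> (v) $z=y+\alpha P(x_1-y_1)$, where $\alpha$ is the first of $1,\frac12,\frac14,\dots$ with $F(z)\le F(y)$. If the search fails, $z=y$.
>
> (vi) $M(x)=T^{\nu_2}(z)$.

In [1] the coarse function is written as the composition of $F$ with a full-rank transfer matrix. For the dimensions to agree, this matrix must be the prolongation. In our instances each $g_i$ is either zero or the obstacle penalty $\lambda(-t)_+$. In step (iii) we use the chain rule and take the subgradient $0$ at a kink, as in the experiments of [1].

We also treat a cycle that does not depend on these conventions. The *exact cycle* replaces (ii)–(v) by

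$$z=\operatorname{argmin}\{F(u):u\in y+\operatorname{range}P(y)\}. \tag{1.2}$$

No choice of $F_1$, $\tau$ or $\alpha$ gives a lower value of $F(z)$. Throughout,

$$m=\nu_1+\nu_2,\qquad \theta=1-\mu,\qquad \rho=\theta^m .$$

### 1.2. Black-box methods

**Definition 1.1 (Span method).** Let $S_0=\{x^0\}$. A span method calls the cycle at points $p^k\in S_{k-1}$, where $S_k$ is the affine hull of $x^0,M(p^1),\dots,M(p^k)$. After $k$ calls it may output any point of $S_k$.

The coefficients are unrestricted. They may be random, or chosen with complete knowledge of $F$. The class contains Nesterov and heavy-ball extrapolation, Anderson mixing and nonlinear GMRES applied to the cycle, with any restart rule. It also contains exact minimization of $F$ over $S_k$.

**Definition 1.2 (Deterministic black-box algorithm).** Such an algorithm knows $n,\kappa,\nu_1,\nu_2$ and works with displacements from $x^0$. At call $k$ it submits any $p^k\in\mathbb R^n$, determined by the earlier answers. It receives $M(x^0+p^k)-x^0$ and $F(x^0+p^k)$. After $K$ calls it outputs a displacement $p^{K+1}$.

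Displacements are used because the origin is fixed by the convention that kinks lie at $0$, so its position is part of the problem data.

### 1.3. Contributions

Plain repetition of either cycle reaches relative objective gap $\varepsilon$ within $\lceil N\rceil$ calls (Proposition 2.1), where

$$N=\frac{\ln(1/\varepsilon)}{2\ln(1/\rho)},\qquad \frac{\kappa-1}{2m}\ln\frac1\varepsilon\ \le\ N\ \le\ \frac{\kappa}{2m}\ln\frac1\varepsilon .$$

For all $\kappa,\nu_1,\nu_2$ and $\varepsilon\in(0,1)$ we prove the following.

1. There is a single instance on which every span method needs at least $N/2$ calls of Algorithm 1.1 (Theorem 3.1).
2. Every deterministic black-box algorithm needs at least $N/2$ such calls on some instance (Theorem 3.4).
3. The bound for span methods also holds for the exact cycle (Theorem 4.1).

It follows that the bound in [1, Theorem 3.1] is false, and that no change of extrapolation coefficients repairs it (Corollary 5.1).

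These are worst-case results over the class for which the theory of [1] is stated. The dimension grows linearly with the number of calls, and the transfer matrices are built for the purpose. We make no claim about standard grid transfers.

### 1.4. Literature review

**Accelerating nonlinear cycles.** Recombining the outputs of an iteration goes back at least to Anderson [2]. Washio and Oosterlee [19] applied the idea to nonlinear multigrid, and Mitchell, Ye and De Sterck [11] applied Nesterov extrapolation to alternating least squares. The multilevel methods in [8, 10, 16] use fine-level gradient information separately from the coarse correction, so our bounds do not apply to them. Park [15] characterizes the contraction factor of unaccelerated subspace correction for composite quadratic problems.

**Lower bounds.** The classical first-order lower bound has order $\sqrt\kappa\ln(1/\varepsilon)$ [12, 13]. Three results that rule out acceleration are closest to ours.

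- Knyazev and Lashuk [9] show that conjugate gradients can fall back to the steepest descent rate if the preconditioner is chosen adversarially at every step.
- Park and Ryu [14] show that the geometric rate of plain iteration cannot be improved over the class of all contractions.
- Dragomir, Taylor, d'Aspremont and Bolte [6] rule out acceleration of Bregman gradient methods under relative smoothness alone.

Gradient oracles with relative error are studied in [18].

**How our setting differs.** Our objective satisfies the assumptions under which proximal gradient steps can be accelerated. The oracle has no noise and is not an arbitrary map. It is a prescribed algorithm applied to one fixed problem with one fixed transfer matrix.

We borrow the general strategy of revealing one coordinate per call, and the rotation argument, from [5, 12, 13]. The new part is a coarse correction that enforces such a chain for order $\kappa/m$ calls per digit of accuracy.

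### 1.5. Organization

Section 2 collects the common ingredients. Sections 3 and 4 treat Algorithm 1.1 and the exact cycle. Section 5 discusses FastMGProx, and Section 6 concludes.

## 2. The benchmark rate and common ingredients

### 2.1. Plain repetition

**Proposition 2.1.** For either cycle, $F(M^k(x^0))-F^*\le\rho^{2k}(F(x^0)-F^*)$.

*Proof.* Taylor, Hendrickx and Glineur [17] proved that $F(T(x))-F^*\le\theta^2(F(x)-F^*)$ under our assumptions. A cycle consists of $m$ such steps and a correction that does not increase $F$. ∎

Our lower bounds replace $\rho$ by any $q$ with

$$0<q<\frac{\rho}{2-\rho}. \tag{2.1}$$

Since $\rho(2-\rho)<1$, the value $q=\rho^2$ is allowed. It gives the count $N/2$.

### 2.2. Chains

We construct affine sets $x^0\in X_0\subset X_1\subset\dots\subset X_K$ such that

$$M(X_j)\subset X_{j+1}\qquad(0\le j<K). \tag{2.2}$$

By induction, every span method then satisfies $S_k\subset X_k$.

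Fix $K\ge1$ and $q$ as in (2.1). Define $b\in\mathbb R^{K+1}$ by

$$b_l=\theta^{-\nu_2}\sqrt{1-q^2}\,q^{l-1}\quad(1\le l\le K),\qquad b_{K+1}=\theta^{-\nu_2}q^K .$$

Its tails are $B_i:=\sum_{l>i}b_l^2=\theta^{-2\nu_2}q^{2i}$ for $0\le i\le K$. For $1\le i\le K$ we have $B_i/b_i^2=q^2/(1-q^2)$, so (2.1) gives

$$(1-\rho)B_i<\tfrac14\rho^2b_i^2. \tag{2.3}$$

This inequality will let the gain in coordinate $i$ pay for undoing the smoother in all later coordinates. The exchange is imposed through the vectors

$$a_i=\big(0,\dots,0,\ \tfrac{\rho}{2}b_i,\ b_{i+1},\dots,b_{K+1}\big)\in\mathbb R^{K+1},\qquad 1\le i\le K .$$

### 2.3. Two tools

The first tool handles calls at arbitrarily distant points. Put $r=\kappa(\|b\|+1)$ and

$$\varphi(t)=\tfrac\mu2t^2+\tfrac\theta2(|t|-r)_+^2 .$$

This function is $\mu$-strongly convex and $1$-smooth. Moreover,

$$t-\varphi'(t)=\theta\operatorname{clip}(t),$$

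where $\operatorname{clip}$ is the projection onto $[-r,r]$. Thus one gradient step maps every point into a fixed bounded interval.

The second tool is the standard exact penalty argument.

**Lemma 2.2 (Exact penalty).** For each matrix $Q$ there is a constant $C_Q$ with the following property. Suppose that $Qu^0\ge d$, that $\psi$ is $G$-Lipschitz on a ball centered at $u^0$, and that $\Lambda>C_QG$. If a minimizer $u$ of $\psi+\Lambda\|(d-Q\,\cdot)_+\|_1$ lies in this ball, then $Qu\ge d$. Hence $u$ minimizes $\psi$ subject to that constraint.

*Proof.* Let $u'$ be the projection of $u$ onto the feasible polyhedron. It also lies in the ball. Hoffman's theorem [7] gives $\|u-u'\|\le C_Q\|(d-Qu)_+\|_1$, with $C_Q$ independent of $d$. If $u$ were infeasible, $u'$ would have a smaller penalized value. ∎

Both constructions use a small parameter $\delta$, and a penalty weight $\lambda$ that is chosen after $\delta$. Constants in $O(\cdot)$ do not depend on $\delta$, on $\lambda$, or on the point at which the cycle is called.

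## 3. A lower bound for the MGProx cycle

**Theorem 3.1.** Let $\kappa>1$, $\nu_1\ge1$, $\nu_2\ge0$ and $K\ge1$, and let $q$ satisfy (2.1). There is an instance with $n=5K+4$, $\|x^0-x^*\|=1$ and $F(x^0)-F^*=\mu/2$ such that every span method for Algorithm 1.1 satisfies

$$F(x)-F^*\ \ge\ q^{2k}\,\big(F(x^0)-F^*\big)\qquad\text{for all }x\in S_k,\ 0\le k\le K .$$

In this instance $f$ is separable and piecewise quadratic.

After defining the instance, we prove two lemmas.

- Lemma 3.2: a certain polyhedral projection sets the late coordinates exactly to zero.
- Lemma 3.3: the coarse correction is such a projection.

### 3.1. The instance

By (2.3),

$$\langle a_i,b-a_i\rangle-(1-\rho)\langle a_i,b\rangle=\tfrac14\rho^2b_i^2-(1-\rho)B_i>0 .$$

We can therefore fix $c\in\mathbb R^K$, $t_0>1$ and $\eta\in(0,\frac12]$ such that

$$0<(1-\rho)\langle a_i,b\rangle<c_i'<\langle a_i,b'-t_0a_i\rangle\quad(1\le i\le K),\qquad b'\le t_0b, \tag{3.1}$$

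whenever $\|c'-c\|_\infty\le\eta$ and $\|b'-b\|_\infty\le\eta$. Put $H=r\|c\|_\infty/\eta$. Then

$$|u_0-H|\le r\quad\Longrightarrow\quad\|(u_0/H)c-c\|_\infty\le\eta. \tag{3.2}$$

The fine variable is $x=(v,s,w)$, where $v=(v_0,\hat v)\in\mathbb R\times\mathbb R^{K+1}$ and $s,w\in\mathbb R^{2K+1}$. Let $v^*=(H,b)$, and define the linear map

$$Wv=\Big(\big(c_iv_0/H-\langle a_i,\hat v\rangle\big)_{i=1}^K,\ \ \hat v\Big)\in\mathbb R^{2K+1}.$$

We call the first $K$ inequalities in $Wv\ge0$ the *budget constraints* and the others the *sign constraints*. With $\lambda>1$, set

$$
\begin{aligned}
f(x)&=\sum_{l=0}^{K+1}\varphi(v_l-v_l^*)+\tfrac12\|s+\mathbf 1\|^2+\tfrac12\|w+\mathbf 1\|^2,\\
g(x)&=\lambda\|(-s)_+\|_1+\lambda\|(-w)_+\|_1,\\
\bar P(\xi,\zeta)&=\big(\xi,\ \delta(W\xi-\zeta),\ \delta\zeta\big),\qquad (\xi,\zeta)\in\mathbb R^{K+2}\times\mathbb R^{2K+1}.
\end{aligned}
$$

The matrix $\bar P$ has full column rank, and

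$$T(v,s,w)=\big(v^*+\theta\operatorname{clip}(v-v^*),\,0,\,0\big). \tag{3.3}$$

Hence $x^*=(v^*,0,0)$. We start from

$$x^0=\big((H,(1-\theta^{\nu_2})b),\,0,\,0\big).$$

Then $\|x^0-x^*\|=\theta^{\nu_2}\|b\|=1$ and $F(x^0)-F^*=\mu/2$.

### 3.2. The coarse correction

**Lemma 3.2 (The projection resets the tail).** Let $b',c'$ satisfy (3.1). Let $\emptyset\ne I\subset\{1,\dots,K\}$ and $J\subset\{1,\dots,K+1\}$. The projection $p$ of $b'$ onto

$$\{u:\ \langle a_i,u\rangle\le c_i'\ (i\in I),\ \ u_l\ge0\ (l\in J)\}$$

satisfies $p_l=0$ for every $l\in J$ with $l>\min I$.

*Proof.* Let $i=\min I$. Define $p(t)$ from $b'-ta_i$ by taking positive parts in the coordinates $J$. This vector minimizes $\frac12\|u-b'\|^2+t\langle a_i,u\rang$ under the sign constraints.

Since $a_i\ge0$, (3.1) gives $\langle a_i,p(t_0)\rangle>c_i'$. For large $t$ we have $\langle a_i,p(t)\rangle\le0<c_i'$. Choose $t>t_0$ with $\langle a_i,p(t)\rangle=c_i'$. Then $p(t)$ is the projection onto the set defined by budget $i$ and the sign constraints.

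For $l>i$ we have $b_l'-tb_l\le0$. Thus $p_l(t)\le0$, with equality if $l\in J$. Every later budget $i'\in I$ is therefore satisfied, because $\langle a_{i'},p(t)\rangle\le0<c'_{i'}$. Hence $p=p(t)$. ∎

The next lemma says that the coarse problem enforces those constraints that the current point satisfies. The auxiliary variable $\zeta$ lets it disregard the others.

**Lemma 3.3 (The correction is a projection).** If $\delta$ is small enough and then $\lambda$ is large enough, the following holds for every $y=(v,0,0)$ with $\|v-v^*\|_\infty\le r$. Put

$$\mathcal A=\{i:(Wv)_i\ge0\},\qquad C=\{u:(Wu)_i\ge0\text{ for all }i\in\mathcal A\}.$$

Steps (ii)–(v) return $z=(\xi,0,0)$, where $\|\xi-v^*\|\le r$ and $\xi$ is the projection onto $C$ of some point $v'$ with $\|v'-v^*\|\le\eta$.

*Proof.* We proceed in four steps.

*1. (The coarse objective.)* All coordinates of $s$ and $w$ are at their kinks. Hence $P(\xi,\zeta)=(\xi,0,0)$, $y_1=(v,0)$, and $R\,\partial F(y)=(\mu(v-v^*),0)$. Up to a constant, the objective in (iv) is

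$$\Psi(\xi,\zeta)+\tfrac\theta2\sum_l(|\xi_l-v_l^*|-r)_+^2, \tag{3.4}$$

where

$$
\begin{aligned}
\Psi&=\psi+\lambda\delta\Big[\sum_{i\in\mathcal A}\big(\zeta_i-(W\xi)_i\big)_++\sum_{i\notin\mathcal A}\big((W\xi)_i-\zeta_i\big)_++\sum_i(-\zeta_i)_+\Big],\\
\psi&=\tfrac\mu2\|\xi-v^*\|^2+\tfrac{\delta^2}2\|W(\xi-v)-\zeta\|^2+\tfrac{\delta^2}2\|\zeta\|^2 .
\end{aligned}
$$

The penalties with $i\notin\mathcal A$ are reversed because $\tau$ subtracts their slope at $y_1$, and $t_+-t=(-t)_+$.

Let $(\xi,\zeta)$ minimize $\Psi$. Step 4 will show that it also minimizes (3.4). Comparison with $(v,0)$ gives

$$\psi(\xi,\zeta)\le\tfrac\mu2\|v-v^*\|^2,\qquad\text{so}\qquad\|\xi-v^*\|\le\|v-v^*\|. \tag{3.5}$$

*2. (The penalties are exact.)* For fixed $\delta$, (3.5) confines the minimizer to a bounded set independent of $v$ and $\lambda$. All penalties vanish at $(v,0)$, and there are finitely many sets $\mathcal A$. By Lemma 2.2, for large $\lambda$ the pair $(\xi,\zeta)$ minimizes $\psi$ subject to

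$$\zeta\ge0,\qquad (W\xi-\zeta)_i\ge0\ \ (i\in\mathcal A),\qquad (W\xi-\zeta)_i\le0\ \ (i\notin\mathcal A).$$

In particular, $\xi\in C$. Given $\xi$, each $\zeta_i$ is the point nearest to $\frac12(W(\xi-v))_i$ in an interval containing $((W\xi)_i)_+$. Thus $\zeta$ and $e:=W(\xi-v)-\zeta$ are $O(1)$.

*3. (Optimality conditions.)* Let $\pi\ge0$ be the multiplier of $\zeta\ge0$. Let $\sigma$ be the multiplier of the remaining constraints, so that $\sigma_i\ge0$ on $\mathcal A$ and $\sigma_i\le0$ elsewhere. Stationarity in $\zeta$ and $\xi$ gives

$$\pi=\sigma+\delta^2(\zeta-e),\qquad \mu(\xi-v^*)=W^\top(\sigma-\delta^2e)=W^\top(\pi-\delta^2\zeta).$$

Call $i$ *tight* if $i\in\mathcal A$ and $(W\xi)_i=0$. Suppose that $i$ is not tight and $\pi_i>0$, so that $\zeta_i=0$. If $i\notin\mathcal A$, then $\sigma_i\le0$. If $i\in\mathcal A$, then $(W\xi-\zeta)_i>0$, so $\sigma_i=0$. In either case $\pi_i=O(\delta^2)$. Therefore

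$$\xi=v'+\mu^{-1}\sum_{i\text{ tight}}\pi_iW_i^\top,\qquad v'=v^*+O(\delta^2),$$

where $W_i$ is row $i$ of $W$. These are the optimality conditions for projecting $v'$ onto $C$. For small $\delta$ we have $\|v'-v^*\|\le\eta$.

*4. (The full step is accepted.)* The point $(H,0)$ belongs to $C$. Hence $\|\xi-v'\|\le\|b\|+\eta$, and $\|\xi-v^*\|\le\|b\|+1\le r$. The nonnegative second term in (3.4) vanishes at $\xi$, so $(\xi,\zeta)$ is the unique coarse solution. By (3.5), $F(\xi,0,0)\le F(y)$, and the line search accepts $\alpha=1$. ∎

### 3.3. Proof of Theorem 3.1

For $0\le j\le K$, let

$$X_j=\{(v,s,w):\ v_l=(1-\theta^{\nu_2})b_l\text{ for all }l>j\}.$$

Take $x\in X_j$ with $j<K$. By (3.3), pre-smoothing gives $y=(v,0,0)$ with $\|v-v^*\|_\infty\le r$ and $v_l=(1-\rho)b_l>0$ for $l>j$.

The sign constraints with $l>j$ thus belong to $\mathcal A$. So does budget $j+1$, since (3.1) and (3.2) give

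$$\langle a_{j+1},\hat v\rangle=(1-\rho)\langle a_{j+1},b\rangle<c_{j+1}v_0/H .$$

Apply Lemma 3.3. Holding $\xi_0$ fixed, we see that $\hat\xi$ is a projection of the kind in Lemma 3.2, with $b'=\hat v'$, $c'=(\xi_0/H)c$ and $\min I\le j+1$. These data satisfy (3.1), because $\|v'-v^*\|\le\eta$ and $|\xi_0-H|\le r$. Hence $\xi_l=0$ for all $l>j+1$.

Post-smoothing moves these coordinates to $(1-\theta^{\nu_2})b_l$. This proves (2.2). Finally, for $x\in S_k\subset X_k$, strong convexity gives

$$F(x)-F^*\ge\tfrac\mu2\|x-x^*\|^2\ge\tfrac\mu2\theta^{2\nu_2}B_k=\tfrac\mu2q^{2k}.\qquad∎$$

*Remark (The problem itself is easy).* On this instance $T(x^0)-x^0=\mu(x^*-x^0)$. One smoothing step and one line search would find the exact solution. All of the difficulty is introduced by the coarse correction.

### 3.4. Beyond span methods

**Theorem 3.4.** Take parameters as in Theorem 3.1 and $n=6K+5$. For every deterministic black-box algorithm making $K$ calls of Algorithm 1.1, there is an instance on which

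$$F(x^0+p^{K+1})-F^*\ \ge\ q^{2K}\big(F(x^0)-F^*\big)>0 .$$

*Proof.* Let $(F,\bar P,x^0)$ be the instance above. For orthonormal $u_0,\dots,u_{K+1}\in\mathbb R^{2K+3}$, let $U=[u_0\ \cdots\ u_{K+1}]$ and $E=\operatorname{diag}(U,I,I)$. Consider

$$F_U(x)=F(E^\top x)+\tfrac12\big(\|x\|^2-\|E^\top x\|^2\big),$$

with prolongation $E\bar P$ and starting point $Ex^0$. The nonsmooth term is still separable, because it involves only $s$ and $w$. The constants $\mu$ and $L$, the optimal value and the coarse function are unchanged.

Pre-smoothing removes the component orthogonal to the range of $E$, so the new cycle is $x\mapsto EM(E^\top x)$. The answers to a query $p$ are

$$E\big(M(x^0+E^\top p)-x^0\big)\qquad\text{and}\qquad F(x^0+E^\top p)+\tfrac12\big(\|p\|^2-\|E^\top p\|^2\big).$$

Choose any unit vector $u_0$. When $p^k$ is submitted, for $1\le k\le K+1$, choose $u_k$ orthogonal to $u_0,\dots,u_{k-1}$ and to the first blocks of $p^1,\dots,p^k$. These are at most $2K+2$ linear conditions, so this is possible.

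Whatever the later choices, $E^\top p^k$ is determined by $u_0,\dots,u_{k-1}$, and $x^0+E^\top p^k\in X_{k-1}$. By (2.2), the answers at call $k$ involve only $u_0,\dots,u_k$. They are therefore consistent with the final matrix $U$. Since $x^0+E^\top p^{K+1}\in X_K$, the bound follows as in Section 3.3. ∎

## 4. A lower bound for exact coarse corrections

Section 3 exploits the difference between the coarse model and the true objective. Removing that difference does not remove the obstruction.

**Theorem 4.1.** Let $\kappa>1$, $\nu_1\ge1$, $\nu_2\ge0$, $K\ge1$ and $0<q_0<\rho/(2-\rho)$. There is an instance with $n=3K+3$, $n_1=K+1$ and $x^0\ne x^*$ such that every span method for the exact cycle satisfies

$$F(x)-F^*\ \ge\ q_0^{2k}\big(F(x^0)-F^*\big)\qquad\text{for all }x\in S_k,\ 0\le k\le K .$$

Here small slack variables impose the constraints, and the adaptive restriction switches them off.

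### 4.1. The instance

Choose $q>q_0$ satisfying (2.1), and use it in the definitions of Section 2. By (2.3), there are $\beta\in(0,\rho)$ and $t_0>1$ such that

$$\tfrac\rho2\big(\beta-\tfrac\rho2t_0\big)b_i^2>(1-\rho)B_i\qquad(1\le i\le K). \tag{4.1}$$

Let $A$ be the square upper triangular matrix with rows $a_1,\dots,a_K,0$. Put

$$\omega=\sqrt{1+\delta^4},\qquad h=\omega^2(1-\rho)(I+\delta^3A)^{-1}b=(1-\rho)b+O(\delta).$$

For small $\delta$, all entries of $h$ are positive.

The variable is $x=(v,s,w)\in(\mathbb R^{K+1})^3$. Write $\tilde s=s+\delta^2\beta b$, and set

$$
\begin{aligned}
f(x)&=\sum_{l=1}^{K+1}\Big[\varphi\Big(\frac{v_l+\delta^2\tilde s_l}{\omega}\Big)+\frac12\Big(\frac{\tilde s_l-\delta^2v_l}{\omega}\Big)^2+\frac12(w_l-\delta h_l)^2\Big],\\
g(x)&=\lambda\|(-s)_+\|_1+\lambda\|(-w)_+\|_1,\\
\bar P\xi&=(\xi,\ \delta A\xi,\ -\delta\xi).
\end{aligned}
$$

The first two arguments in each summand are a rotation of $(v_l,\tilde s_l)$. Hence $f$ is $\mu$-strongly convex and $1$-smooth.

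The map $T$ acts separately on each *block* $(v_l,s_l,w_l)$. For large $\lambda$ it is given by

$$v^+=\frac\theta\omega\operatorname{clip}\Big(\frac{v+\delta^2\tilde s}{\omega}\Big),\qquad s^+=\delta^2(v^+-\beta b)_+,\qquad w^+=\delta h. \tag{4.2}$$

Define

$$y^0=\big(\rho b,\ \delta^2(\rho-\beta)b,\ \delta h\big),\qquad z^0=y^0+\bar Ph,\qquad x^0=T^{\nu_2}(z^0).$$

By the definition of $h$, the point $z^0$ has $v+\delta^2\tilde s=\omega^2b$. For small $\delta$ and $1\le i\le m$, formula (4.2) then gives

$$T^i(z^0)=\big(\theta^ib,\ \delta^2(\theta^i-\beta)b,\ \delta h\big).$$

In particular, $T^{\nu_1}(x^0)=y^0$.

### 4.2. The exact correction

**Lemma 4.2.** If $\delta$ is small enough and then $\lambda$ is large enough, the following holds for every $y=(v,s,w)$ in the range of $T$. Let $I=\{i\le K:v_i>\beta b_i\}$, and write the solution of (1.2) as $y+P\xi$. If $I\ne\emptyset$, then $\xi_l=h_l$ for every $l>\min I$ with $v_l=\rho b_l$.

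*Proof.* We proceed in three steps.

*1. (A quadratic subproblem.)* By (4.2), $\|v\|_\infty\le\theta r$. The adaptive prolongation keeps the rows of $v$ and $w$. For $i\le K$, it keeps the row of $s_i$ exactly when $i\in I$.

Let $\tilde f\le f$ be obtained by replacing $\varphi(t)$ with $\mu t^2/2$. For now, let $\xi$ minimize $(\tilde f+g)(y+P\xi)$. Since $g(y)=0$, comparison with $\xi=0$ gives $\xi=O(1)$.

There are finitely many possible matrices $P$. By Lemma 2.2, for large $\lambda$ the vector $\xi$ minimizes $\tilde f(y+P\xi)$ subject to

$$\xi\le h,\qquad \langle a_i,\xi\rangle\ge-\delta(v_i-\beta b_i)\quad(i\in I). \tag{4.3}$$

The coefficients of $\tilde f$ differ by $O(\delta)$ from those of $\frac\mu2\|v\|^2+\frac12\|s\|^2+\frac12\|w\|^2$. Also, $P$ differs by $O(\delta)$ from the map $\xi\mapsto(\xi,0,0)$. After division by $\mu$, the optimality conditions therefore read

$$v+\xi=\sum_{i\in I}t_ia_i-\pi+O(\delta),\qquad t_i\ge0,\quad\pi\ge0,\quad\pi_l(h_l-\xi_l)=0. \tag{4.4}$$

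*2. (It gives the true correction.)* For each $l$, either $\xi_l=h_l>0$, or $\pi_l=0$ and $v_l+\xi_l\ge-O(\delta)$. Together with $\xi\le h$, this gives

$$|v_l+\xi_l|\le\theta r+\|b\|+O(\delta)=r-1+O(\delta).$$

The arguments of $\varphi$ at $y+P\xi$ equal $v_l+\xi_l+O(\delta)$, so they lie in $[-r,r]$. Thus $f=\tilde f$ at this point, and $y+P\xi$ solves (1.2).

*3. (The first constraint has a large multiplier.)* Let $i=\min I$, and suppose that $t_i\le t_0$. Coordinate $i$ of (4.4) gives $\xi_i\le(\frac\rho2t_0-\beta)b_i+O(\delta)$. Using $\xi_l\le h_l$ for $l>i$, we obtain

$$\langle a_i,\xi\rangle\le-\tfrac\rho2\big(\beta-\tfrac\rho2t_0\big)b_i^2+(1-\rho)B_i+O(\delta).$$

By (4.1), this contradicts (4.3) for small $\delta$. Hence $t_i>t_0$.

If $l>i$ and $v_l=\rho b_l$, then (4.4) yields

$$\pi_l\ge t_0b_l-\rho b_l-h_l-O(\delta)\ge(t_0-1)b_l-O(\delta)>0 .$$

Complementarity gives $\xi_l=h_l$. ∎

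### 4.3. Proof of Theorem 4.1

Let $X_j$ consist of the points whose blocks $l>j$ agree with those of $x^0$. Take $x\in X_j$ with $j<K$.

After pre-smoothing, these blocks agree with those of $y^0$. In particular $j+1\in I$, and Lemma 4.2 gives $\xi_l=h_l$ for all $l>j+1$. The rows of these blocks are kept in $P$, and $A$ is upper triangular. Hence the blocks $l>j+1$ of $y+P\xi$ agree with those of $z^0$. Post-smoothing returns them to those of $x^0$. This proves (2.2).

It remains to compare objective gaps. The function $f$ attains its minimum $0$ at a point of norm $O(\delta)$, and $0\le f(x^*)\le F^*\le F(0)=O(\delta^2)$. Hence $x^*=O(\delta)$.

Also, $x^0=(\theta^{\nu_2}b,0,0)+O(\delta)$ and $g(x^0)=0$, so $F(x^0)-F^*=\mu/2+O(\delta)$. For $x\in X_k$, strong convexity now gives

$$\frac{F(x)-F^*}{F(x^0)-F^*}\ge q^{2k}-O(\delta).$$

For small $\delta$, this exceeds $q_0^{2k}$ for all $1\le k\le K$. The case $k=0$ holds because $S_0=\{x^0\}$. ∎

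## 5. FastMGProx: consequences for Nesterov's acceleration

FastMGProx applies one extra proximal gradient step before the cycle, so it calls Algorithm 1.1 with $\nu_1=2$ and $\nu_2=1$. For $L=1$ it has the form

$$y^k=\alpha_kz^k+(1-\alpha_k)x^k,\qquad x^{k+1}=M(y^k),\qquad z^{k+1}=z^k+\frac{x^{k+1}-y^k}{\alpha_k}. \tag{5.1}$$

Here $y^k$ and $z^k$ are the auxiliary sequences of that method, $z^0=x^0$, and the scalars $\alpha_k$ are determined by a parameter $\gamma^0>0$. This is a span method.

**Corollary 5.1.** For every $k\ge1$, there is an instance with $L=1$, $\kappa=8mk$ and $\|x^0-x^*\|=1$ on which every span method for Algorithm 1.1 satisfies

$$F(x)-F^*\ge\frac1{32mk}\qquad(x\in S_k).$$

In particular, the bound in [1, Theorem 3.1] is false.

*Proof.* Apply Theorem 3.1 with $K=k$ and $q=\rho^2$. The initial gap is $1/(16mk)$, and

$$q^{2k}=(1-1/\kappa)^{4mk}\ge\tfrac12 .$$

For FastMGProx we have $m=3$. With $\gamma^0=1$, the bound stated in [1] becomes

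$$F(x^k)-F^*\le\frac{2+1/(12k)}{(k+1)^2}$$

on this instance. At $k=200$, the right-hand side is smaller than $1/(96k)$. ∎

The gap in [1] is in its appendix. The estimate sequence there is built with $x^{k+1}$ equal to the proximal gradient point, whereas (5.1) updates $z^k$ with the output of the whole cycle.

*Remark (Two ways to recover acceleration).* The following argument is standard [3, 4, 13]. Suppose that maps $M$ and $p$ satisfy

$$F(M(y))\le F(u)+\tfrac\ell2\big(\|y-u\|^2-\|p(y)-u\|^2\big)\qquad\text{for all }y,u. \tag{5.2}$$

In (5.1), take $\alpha_k=2/(k+2)$ and use $p(y^k)$ in place of $x^{k+1}$ in the last update. Write $\Delta_k=F(x^k)-F^*$. Substituting $u=(1-\alpha_k)x^k+\alpha_kx^*$ in (5.2) gives

$$\frac{\Delta_{k+1}}{\alpha_k^2}+\frac\ell2\|z^{k+1}-x^*\|^2\le\frac{1-\alpha_k}{\alpha_k^2}\Delta_k+\frac\ell2\|z^k-x^*\|^2 .$$

Telescoping yields $\Delta_k\le2\ell\|x^0-x^*\|^2/(k+1)^2$ for $k\ge1$.

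Inequality (5.2) holds for $M=p=T$ and $\ell=1$ by [3, Lemma 2.3]. This gives two ways to recover acceleration.

- *Delete the coarse correction.* Summing over $m$ descent steps gives (5.2) for $M=p=T^m$ and $\ell=1/m$. With restarts, this span method needs $O\big((1+\sqrt{\kappa/m})\ln(1/\varepsilon)\big)$ calls.
- *Expose the first smoothing step.* For either cycle, (5.2) holds with $p=T$ and $\ell=1$. This restores an $O(1/k^2)$ bound by using a vector from inside the cycle.

## 6. Conclusion

In the worst case over problems and transfer matrices, span methods and deterministic black-box algorithms need at least half the number of two-level MGProx cycles that plain repetition is guaranteed to need. For span methods this remains true with exact coarse corrections. A general square-root speedup therefore needs more than the outputs of the cycle, and one intermediate proximal gradient point is enough.

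**Future work.** Our results leave the following questions open.

- Can any black-box method attain the remaining factor of two?
- Does the obstruction occur for smooth nonquadratic problems? Both constructions use kinks to reset coordinates exactly.
- Does it occur for standard grid transfers on the elastic obstacle problem?
- Does Theorem 3.4 extend to randomized algorithms, or to the exact cycle?
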